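# A Factorial Threshold for Density Estimation from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams and Nobel proved that no procedure estimates the marginal density of every stationary ergodic process consistently in $L_1$. We determine how much dependence this requires, measuring dependence by the ratio of a joint density at $k$ distinct times to the product of its marginals. Given constants $c_k>1$, the ergodic processes whose ratios all lie in $[1/c_k,c_k]$ admit a weakly $L_1$-consistent procedure if and only if $\liminf \log c_k/(k\log k)=0$. We also find the optimal error. Suppose the largest ratios grow at most like $k^{(\kappa+o(1))k}$. Among procedures that are consistent when $\kappa=0$, the least worst-case limiting error in probability is the value of an explicit moment problem. It equals $2(1-4^{-\kappa})$ for $\kappa\ge 1/2$ and is asymptotic to $2\kappa\log(1/\kappa)$ as $\kappa\to0$. One histogram attains it for every $\kappa$.

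*AMS subject classifications:* 60G10, 62G07, 62G20.

*Key words and phrases:* Density estimation, ergodic processes, joint densities, histogram, counterexample.

## 1 Introduction

In this paper a *process* is a real-valued stationary ergodic sequence $\mathbf X=(X_t)_{t\in\mathbb Z}$ whose marginal law $\mu$ has a density $f$. The task is to recover $f$ from $X_1^n=(X_1,\dots,X_n)$. We write $\lambda$ for Lebesgue measure and $\|\cdot\|$ for the $L_1$ norm. Logarithms are natural.

**Definition.** A *procedure* $\Phi$ consists of Borel maps $\mathbb R^n\to L_1(\mathbb R)$, $n\ge1$. Its values need not be densities. Its *limiting error* on $\mathbf X$ is
$$R(\Phi,\mathbf X)=\inf\{r\ge0:\ P(\|\Phi(X_1^n)-f\|>r)\to0\}.$$
We call $\Phi$ *consistent* for a family of processes if $R(\Phi,\mathbf X)=0$ for each member.

Many sufficient conditions for consistency are known. Devroye and Györfi (1985) treat independent data. Györfi (1981) assumes a square integrable conditional density given the past. Castellana and Leadbetter (1986) control the difference between bivariate densities and the product of the marginals. Hang, Steinwart, Feng and Suykens (2018) assume geometric decay of correlations. Nobel, Morvai and Kulkarni (1998) allow any ergodic process but need known bounds on the variation of $f$.

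Ergodicity alone is not enough. Györfi and Lugosi (1992) showed this for kernel estimates, and Adams and Nobel (1998) for all procedures. The latter prove that a procedure consistent for a certain countable family has error with $\limsup$ at least $1/2$, almost surely, on some process with uniform marginal. Nobel (1999) deduced negative results for regression and classification. For the related subject of testing, see Nobel (2006) and the impossibility theorems of Ryabko (2010) and Yao (2026).

In the processes of Adams and Nobel each observation determines the next, so even bivariate densities fail to exist. This leaves a quantitative question.

> How close to independent can a family of processes be and still admit no consistent procedure, and how large is the unavoidable error?

**Definition.** Let $C_k(\mathbf X)\in[1,\infty]$ be the least constant $C$ such that
$$P\{(X_{t_1},\dots,X_{t_k})\in A\}\le C\mu^k(A)$$
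for all distinct times $t_1,\dots,t_k$ and all Borel sets $A$. Put
$$\kappa(\mathbf X)=\liminf_{k\to\infty}\frac{\log C_k(\mathbf X)}{k\log k},\qquad \mathcal P_\kappa=\{\mathbf X:\kappa(\mathbf X)\le\kappa\},\qquad R_\kappa(\Phi)=\sup_{\mathbf X\in\mathcal P_\kappa}R(\Phi,\mathbf X).$$

The family $\mathcal P_0$ contains the i.i.d. processes, and $\mathcal P_\infty$ contains all processes. For $0\le\kappa\le\infty$ define
$$e(\kappa)=\sup\big\{E|W-1|:\ W\ge0,\ EW=1,\ EW^m\le m^{\kappa m}\text{ for }m=2,3,\dots\big\}.$$
This function is nondecreasing, with $e(0)=0$ and $e(\infty)=2$. Our main result is the identity
$$\min_\Phi\ \big[R_0(\Phi)+R_\kappa(\Phi)\big]=e(\kappa),\qquad 0\le\kappa\le\infty. \tag{1}$$
The minimum is attained by a histogram that does not depend on $\kappa$ and has $R_0=0$.

Since $e(\kappa)>0$ for $\kappa>0$, the family $\mathcal P_\kappa$ admits a consistent procedure only when $\kappa=0$. The Adams–Nobel theorem is the case $\kappa=\infty$ of this statement. In that case (1) shows that every procedure consistent for $\mathcal P_0$ suffers error $2$, the largest possible distance between densities.

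Consistency remains impossible if every $k$-dimensional density is within a factor $(k!)^\varepsilon$ of the product of its marginals, however small $\varepsilon>0$ is. It is possible if the factor is $k^{o(k)}$, with no further assumption on mixing or smoothness.

Section 2 proves the upper bound in (1), and Section 3 the lower bound. Section 4 evaluates $e(\kappa)$ and derives the threshold stated in the abstract, along with a second threshold for bounds on consecutive observations only.

Several ideas are borrowed. The diagonal argument, in which the procedure's own accuracy determines the sample sizes at which it is deceived, is that of Adams and Nobel. Mixing over randomly perturbed densities is a standard device in minimax theory. The iterated Hölder inequality of Section 2 is in the spirit of Gowers (2001) and Host and Kra (2005), and the choice of scales there is a form of the intersection argument of Bergelson (1985).

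## 2 A Positive Result

Fix $h_n\to0$ with $\log(1/h_n)=o(\log n)$, for example $h_n=1/\log(n+1)$. Let $\Phi^*$ be the histogram with cells $I_i=[ih_n,(i+1)h_n)$, $i\in\mathbb Z$.

**Theorem 1.** *Every process satisfies $R(\Phi^*,\mathbf X)\le e(\kappa(\mathbf X))$. In particular, $\Phi^*$ is consistent for $\mathcal P_0$.*

The idea is that persistent histogram errors at $J$ well separated scales force a large joint density at the $m^J$ leaves of an $m$-ary tree of times.

In this section the sample is indexed by $0,\dots,n-1$. Let $F$ be the distribution function of $\mu$ and put $X_t'=F(X_t)$. The process $\mathbf X'$ has uniform marginal, and $C_k(\mathbf X')\le C_k(\mathbf X)$. Let $K_n$ be the least integer of the form $2^i$, $i\ge0$, with $K_n\ge h_n^{-3}$. Then $K_n\to\infty$ and $K_n=n^{o(1)}$. Let $\pi_n$ be the partition of $[0,1)$ into $K_n$ equal intervals, and let $W_n$ be the histogram of $X'_0,\dots,X'_{n-1}$ on $\pi_n$. Norms and integrals involving $W_n$ are over $[0,1)$.

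**Lemma 1.** *Almost surely, $\|\Phi^*(X_0^{n-1})-f\|\le\|W_n-1\|+\delta_n$, where $\delta_n\to0$ is nonrandom.*

**Proof.** Let $\nu_n$ be the empirical measure of $X_0',\dots,X_{n-1}'$, and put $I_i'=[F(ih_n),F((i+1)h_n))$. The error of $\Phi^*$ is at most $\sum_i|\nu_n(I_i')-\lambda(I_i')|$ plus the $L_1$ distance from $f$ to its averages over the cells $I_i$. The latter distance tends to zero.

Split the sum according to the cells $D\in\pi_n$. A cell contained in one $I_i'$ contributes at most $|\nu_n(D)-\lambda(D)|$. Any other cell contributes at most $|\nu_n(D)-\lambda(D)|+2\lambda(D)$, and contains a point $F(ih_n)$. Such cells have total length at most
$$\mu\{|x|>1/h_n\}+(2h_n^{-2}+3)/K_n\to0.\qquad\square$$

For the rest of the section we may assume that $\mathbf X=\mathbf X'$ is the coordinate process on $[0,1)^{\mathbb Z}$, with shift $T$. Write $C_k=C_k(\mathbf X)$ and $\kappa=\kappa(\mathbf X)$. We may also assume $\kappa<\infty$, since otherwise Theorem 1 is trivial. As $C_k$ is nondecreasing, every $C_k$ is then finite.

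**Lemma 2.** *Let $m\ge2$ be an integer and let $c,\theta>0$. If $C_{m^J}\ge(c\theta^J)^{m^J}$ for all $J\ge1$, then $\theta\le m^\kappa$.*

**Proof.** Take tuples $\tau,\tau'$ of $k$ and $l$ distinct times, and Borel sets $A,A'$. For large $s$,
$$P(X_\tau\in A,\ X_{s+\tau'}\in A')\le C_{k+l}\lambda(A)\lambda(A').$$
By ergodicity the Cesàro means of the left side tend to $P(X_\tau\in A)P(X_{\tau'}\in A')$. Hence $C_{k+l}\ge C_kC_l$.

For large $k$ choose $J$ with $m^J\le k/\log k<m^{J+1}$. Then
$$\log C_k\ge\lfloor k/m^J\rfloor\, m^J(J\log\theta+\log c).$$
Divide by $k\log k$ and use $J\sim\log k/\log m$. $\square$

**Lemma 3.** *For every integer $m\ge2$ and all $\Lambda,\varepsilon>0$,*
$$P\Big\{\int\min(W_n,\Lambda)^m\,d\lambda>m^{\kappa m}+\varepsilon\Big\}\to0.$$

**Proof.** *Step 1: test functions.* Put $V_n=\min(W_n,\Lambda)$. For a dyadic interval $D\subseteq[0,1)$ let
$$|V_n|_D=\Big(\frac1{\lambda(D)}\int_DV_n^m\,d\lambda\Big)^{1/m}.$$
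Let $\Theta\le\Lambda$ be the infimum of the numbers $y$ such that $P(|V_n|_D>y)\to0$ for every dyadic $D$. It suffices to prove $\Theta\le m^\kappa$, so assume $\Theta>0$. Fix $\gamma>1$ and set
$$\theta=\Theta\gamma^{1-2m},\qquad u_n(\omega,x)=\Big(\frac{V_n(\omega,x)}{\gamma\Theta}\Big)^{m-1},\qquad b=(\Lambda/\Theta)^{m-1}.$$
Then $0\le u_n\le b$. By the definition of $\Theta$ there are a dyadic $D_0$ and $p>0$ such that $P(|V_n|_{D_0}>\Theta/\gamma)\ge2p$ for infinitely many $n$.

We choose recursively an infinite set $\mathcal N$ of sample sizes, along which $K_n$ increases, and events $E_n$ with $p_n=P(E_n)\ge p$. They satisfy the following for $n\in\mathcal N$, $\omega\in E_n$, and every $l\in\mathcal N$ with $l<n$:

- (a) $n^{-1}\sum_{t=0}^{n-1}u_n(\omega,X_t)1\{X_t\in D_0\}\ge\lambda(D_0)\theta$.
- (b) $\int_Du_n(\omega,x)^{m/(m-1)}dx\le\lambda(D)$ for $D=[0,1)$ and for all $D\in\pi_l$.
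- (c) $n^{-1}\sum_{s=0}^{n-1}1_{E_l}(T^s\omega)\le\gamma p_l$.

Indeed, for large $n$ the left side of (a) equals $\int_{D_0}u_nW_n\ge\int_{D_0}u_nV_n$, so (a) holds when $|V_n|_{D_0}>\Theta/\gamma$. Given the finitely many earlier choices, (b) and (c) hold with probability tending to one. For (b) this follows from $\gamma\Theta>\Theta$, and for (c) from the ergodic theorem.

*Step 2: a weak limit.* For $n\in\mathcal N$ define
$$g_n(r,\omega)=p_n^{-1}1_{E_n}(T^{-r}\omega)\,u_n(T^{-r}\omega,X_0(\omega)),\qquad U_n=\frac1n\sum_{r=0}^{n-1}g_n(r,\cdot).$$
These functions lie in $[0,b/p]$. By stationarity and (a), $E[U_n1\{X_0\in D_0\}]\ge\lambda(D_0)\theta$. Thinning $\mathcal N$ preserves (a)–(c), so we may assume that $U_n\to U$ weakly in $L_2(P)$. Since $P(X_0\in D_0)=\lambda(D_0)$, Jensen's inequality gives
$$EU^J\ge\lambda(D_0)\theta^J\qquad\text{for all }J\ge1. \tag{2}$$

*Step 3: a tree of times.* Fix $J$ and put $k_j=m^j$. Take $n_1<\dots<n_J$ in $\mathcal N$ with $n_j>k_j^2$. In Steps 3 and 4, a subscript $j\ge1$ on $E,p,u,K,\pi$ stands for $n_j$.

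We define random tuples $\tau_j$ of $k_j$ distinct integers, independent of $\omega$, and probability densities $Z_j$ on $[0,1)^{k_j}$. Start with $\tau_0=(0)$ and $Z_0=1$. Given these objects at stage $j-1$, write $k=k_{j-1}$.

Let $\sigma=s+\tau_{j-1}$, where $s$ is independent and uniform on $\{0,\dots,n_j-1\}$. Let $\tilde\tau_j$ be the concatenation of $m$ independent copies of $\sigma$. It has a repeated entry with probability at most $k_j^2/n_j$. Let $\tau_j$ have the law of $\tilde\tau_j$ conditioned on having no repeated entry.

For $x^1,\dots,x^m\in[0,1)^k$ put
$$Z_j(x^1,\dots,x^m)=Z_{j-1}(x^1)\,\lambda(Q)^{1-m}$$
if all the $x^i$ lie in one cube $Q$ of the product partition $\pi_j^k$, and put $Z_j=0$ otherwise. By induction $Z_j$ integrates to one and is constant on the cubes of $\pi_j^{k_j}$. In particular, $Z_j\le K_j^{k_j}$.

For bounded $\varphi:\mathbb Z\to[0,\infty)$ define
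$$M_j(\omega,\varphi)=\Big(E_{\tau_j}\Big[Z_j(X_{\tau_j}(\omega))\prod_{t\in\tau_j}\varphi(t)\Big]\Big)^{1/k_j},$$
where only $\tau_j$ is averaged. Because the times in $\tau_J$ are distinct,
$$E\big[M_J(\cdot,1)^{k_J}\big]\le C_{k_J}. \tag{3}$$
Define $\tilde M_j$ in the same way from $\tilde\tau_j$. The bounds above give
$$\tilde M_j\le M_j+\eta_j\|\varphi\|_\infty,\qquad \eta_j=K_j(k_j^2/n_j)^{1/k_j}.$$
Since $K_n=n^{o(1)}$, we have $\eta_j\to0$ as $n_j\to\infty$.

Fix $\omega\in E_j$. For each cube $Q$ of $\pi_j^k$ let $a(Q)=E_\sigma[1\{X_\sigma\in Q\}\prod_{t\in\sigma}\varphi(t)]$, and let $v(Q)$ be the value of $\prod_{i=1}^ku_j(\omega,x_i)$ on $Q$. Independence of the copies of $\sigma$ gives
$$\tilde M_j^{k_j}=\sum_QZ_{j-1}(Q)\lambda(Q)\Big(\frac{a(Q)}{\lambda(Q)}\Big)^m.$$
The function $Z_{j-1}$ is constant on the cubes of the previous partition, so (b) implies $\sum_QZ_{j-1}(Q)\lambda(Q)v(Q)^{m/(m-1)}\le1$. Hölder's inequality now yields
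$$\tilde M_j^{k}\ge\sum_QZ_{j-1}(Q)a(Q)v(Q)=\frac1{n_j}\sum_{s=0}^{n_j-1}M_{j-1}(T^s\omega,\varphi_s)^k,$$
where $\varphi_s(t)=\varphi(s+t)\,u_j(\omega,X_{s+t}(\omega))$. Thus, for $\omega\in E_j$,
$$M_j(\omega,\varphi)+\eta_j\|\varphi\|_\infty\ge\Big(\frac1{n_j}\sum_{s=0}^{n_j-1}M_{j-1}(T^s\omega,\varphi_s)^{k}\Big)^{1/k}. \tag{4}$$

*Step 4: iteration.* Put $G_0(\omega,\varphi)=\varphi(0)$, $p_0=1$ and $\varepsilon_0=0$. For $j\ge1$ let
$$G_j(\omega,\varphi)=\frac{1_{E_j}(\omega)}{p_jn_j}\sum_{s=0}^{n_j-1}G_{j-1}(T^s\omega,\varphi_s),\qquad \varepsilon_j=\eta_j+b\,\varepsilon_{j-1}.$$
We claim that
$$M_j(\omega,\varphi)+\varepsilon_j\|\varphi\|_\infty\ \ge\ \gamma^{-j}\Big(\prod_{1\le i<j}p_i^{1/k_i}\Big)\,p_j\,G_j(\omega,\varphi). \tag{5}$$
This is trivial for $j=0$ and for $\omega\notin E_j$. Let $\omega\in E_j$. By (c), the term $G_{j-1}(T^s\omega,\varphi_s)$ is nonzero for at most a fraction $\gamma p_{j-1}$ of the values of $s$. Hölder's inequality gives
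$$p_{j-1}\Big(\frac1{n_j}\sum_sG_{j-1}(T^s\omega,\varphi_s)^k\Big)^{1/k}\ge\gamma^{-1}p_{j-1}^{1/k}\,p_j\,G_j(\omega,\varphi).$$
Insert the inductive hypothesis into (4), and use Minkowski's inequality and $\|\varphi_s\|_\infty\le b\|\varphi\|_\infty$. This proves (5).

Now take $L_{k_J}(P)$ norms in (5) with $j=J$ and $\varphi=1$. As $G_J$ vanishes outside $E_J$, the norm of $p_JG_J$ is at least $p_J^{1/k_J}EG_J$. Using (3) and $\sum_{i\ge1}m^{-i}\le1$, we obtain
$$C_{k_J}^{1/k_J}+\varepsilon_J\ge p\,\gamma^{-J}\,EG_J(\cdot,1). \tag{6}$$

*Step 5: separating the scales.* Let $s_1,\dots,s_J$ be independent of each other and of $\omega$, with $s_j$ uniform on $\{0,\dots,n_j-1\}$. Expand the recursion for $G_J$ and shift time by $s_1+\dots+s_J$. This gives
$$EG_J(\cdot,1)=E\prod_{j=1}^Jg_{n_j}(s_1+\dots+s_j,\omega).$$
The laws of $(s_1+\dots+s_j)_{j\le J}$ and $(s_j)_{j\le J}$ differ in total variation by at most $\sum_j(n_1+\dots+n_{j-1})/n_j$. So $EG_J(\cdot,1)$ differs from $E\prod_jU_{n_j}$ by at most $(b/p)^J$ times this sum.

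Let $n_J\to\infty$ along $\mathcal N$, then $n_{J-1}\to\infty$, and so on down to $n_1$. In this iterated limit the sum and $\varepsilon_J$ vanish, and $E\prod_jU_{n_j}$ tends to $EU^J$. By (2) and (6),
$$C_{m^J}^{1/m^J}\ge p\,\lambda(D_0)\,(\theta/\gamma)^J.$$
The constants do not depend on $J$, so Lemma 2 gives $\Theta\gamma^{-2m}\le m^\kappa$. Let $\gamma\downarrow1$. $\square$

**Proof of Theorem 1.** By Lemma 1 it is enough to bound $\|W_n-1\|$. Suppose that, for some $\varepsilon>0$, the probability of $\|W_n-1\|>e(\kappa)+\varepsilon$ does not tend to zero. Counting pairs of observations in the same cell gives $E\int W_n^2\le C_2+K_n/n$.

Markov's inequality and Lemma 3 therefore provide a constant $A$ and realizations $w_1,w_2,\dots$ of the histograms such that
$$\|w_l-1\|>e(\kappa)+\varepsilon,\qquad\int w_l^2\le A,\qquad\int\min(w_l,\Lambda)^m\le m^{\kappa m}+1/l$$
for all integers $2\le m,\Lambda\le l$. Regarded as random variables on $[0,1)$, the $w_l$ have mean one and are uniformly integrable. A subsequence converges in law to some $W\ge0$ with $EW=1$ and $E|W-1|\ge e(\kappa)+\varepsilon$. Letting $\Lambda\to\infty$ gives $EW^m\le m^{\kappa m}$ for all $m\ge2$. This contradicts the definition of $e(\kappa)$. $\square$

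## 3 A Counterexample

We build a process from infinitely many independent sequences of digits. Each digit is uniformly distributed, but over long stretches of time it is biased by a hidden random table. The bias is suppressed whenever a table entry would be read twice in quick succession. This keeps the dependence created by different digits at separate time scales.

### 3.1 Hidden Tables

A *profile* is a function $w:\mathbb Z_M\to[0,\infty)$, $M\ge2$, whose average $\langle w\rangle$ is one. Fix a profile and integers $K\ge2$ and $1\le N<L$. Take the following independent i.i.d. sequences, indexed by $t\in\mathbb Z$:

- priorities $\xi_t$, uniform on $[0,1)$;
- addresses $A_t$, uniform on $\{1,\dots,K\}$;
- tables $S_t$, uniform on the set of maps $\{1,\dots,K\}\to\mathbb Z_M$;
- noises $\zeta_t$ with $P(\zeta_t=z)=w(z)/M$, and $\zeta'_t$ uniform on $\mathbb Z_M$.

Let $\ell(t)$ be the time of highest priority in $\{t-L+1,\dots,t\}$. Call $t$ *new* if $A_t\notin\{A_{t-1},\dots,A_{t-N}\}$. Define $Y_t=(A_t,B_t)$, where
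$$B_t=\begin{cases}S_{\ell(t)}(A_t)+\zeta_t&\text{if $t$ is new,}\\ \zeta'_t&\text{otherwise.}\end{cases}$$
For a fixed table $s$, define the *frozen* sequence $Y^s$ in the same way, with $s$ in place of $S_{\ell(t)}$. It does not depend on $L$.

A partition of a finite set of times into groups is an *$(N,L)$-partition* if distinct members of a group are always more than $N$ and less than $L$ apart. For a group $G$ put
$$\rho_G(b)=\frac1M\sum_{z\in\mathbb Z_M}\prod_{t\in G}w(b_t-z).$$
Hölder's inequality and $\langle w\rangle=1$ give
$$\rho_G\le\langle w^{|G|}\rangle,\qquad(\min w)^{|G|-1}\le\rho_G\le(\max w)^{|G|-1}. \tag{7}$$
Densities on finite sets are taken with respect to the uniform distribution.

**Lemma 4.** *Let $I$ be a set of $k$ times.*

*(i) At each point, the density of $(Y_t)_{t\in I}$ is a convex combination of products $\prod_{G\in\mathcal G}\rho_G$ over $(N,L)$-partitions $\mathcal G$ of $I$. In particular, these variables are independent and uniform if $I$ has diameter at most $N$.*

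*(ii) The density of $Y_t^s$ at $(a,b)$ is $1-q+q\,w(b-s(a))$, where $q=(1-1/K)^N$. The density of $(Y^s_t)_{t\in I}$ lies between $(\min w)^k$ and $(\max w)^k$.*

*(iii) For $n\le L$, the law of $(Y_1,\dots,Y_n)$ is within total variation distance $2n/L$ of the uniform mixture over $s$ of the laws of $(Y_1^s,\dots,Y_n^s)$.*

**Proof.** (i) Condition on all priorities and addresses. Put two new times of $I$ in the same group if they have the same values of $\ell(t)$ and $A_t$. Leave the other times as singletons. Two times in one group are less than $L$ apart because they share $\ell(t)$. They are more than $N$ apart because the later one is new.

Different groups use independent table entries and noises, so $(B_t)_{t\in I}$ has conditional density $\prod_G\rho_G$. Now average conditionally on $(A_t)_{t\in I}$, which is uniform.

(ii) Given $A_t$, the time $t$ is new with probability $q$. Given all addresses, the second coordinates of $Y^s$ are independent, each with density either $1$ or a translate of $w$.

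(iii) The table $S=S_{\ell(1)}$ is uniform and independent of the addresses and noises. If $\ell(1)=\dots=\ell(n)$, then $Y_t=Y_t^S$ for $1\le t\le n$. This happens when the highest priority in $[2-L,n]$ occurs in $[n-L+1,1]$, an event of probability $(L-n+1)/(L+n-1)\ge1-2n/L$. $\square$

The next lemma limits the total dependence that all scales together can create among $k$ times.

**Lemma 5.** *Suppose that $N_j$ divides $N_{j+1}$ and $N_j<L_j\le N_{j+1}$ for $1\le j\le J$. If $\mathcal G_j$ is an $(N_j,L_j)$-partition of a set $I$ of $k$ times for each $j$, then*
$$\sum_{j=1}^J\Big(1-\frac{L_j}{N_{j+1}}\Big)\sum_{G\in\mathcal G_j}|G|\log|G|\le k\log k.$$

**Proof.** Let $t$ be uniform on $I$, and let $z$ be independent and uniform on $\{0,\dots,N_{J+1}-1\}$. Put $Q_j=\lfloor(t+z)/N_j\rfloor$, so that $Q_{j+1}$ is a function of $Q_j$. Let $\Gamma_j\in\mathcal G_j$ be the group containing $t$. With $H$ denoting Shannon entropy, set
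$$H_j=H(t\mid\Gamma_j)=\frac1k\sum_{G\in\mathcal G_j}|G|\log|G|.$$
Given $\Gamma_j$ and $z$, the value of $Q_j$ determines $t$. Hence
$$H_j=H(Q_{j+1}\mid\Gamma_j,z)+H(Q_j\mid Q_{j+1},\Gamma_j,z).$$
On a given group, $Q_{j+1}$ is nonconstant for at most a fraction $L_j/N_{j+1}$ of the values of $z$. The first term is therefore at most $(L_j/N_{j+1})H_j$. The second is at most $H(Q_j\mid z)-H(Q_{j+1}\mid z)$. Sum over $j$ and use $H(Q_1\mid z)\le\log k$. $\square$

### 3.2 Principal Result

Fix profiles $w_j$ on $\mathbb Z_{M_j}$, numbers $\beta_j\in(0,1/2]$, and positive integers $N_j^0$, for $j\ge1$. Call a sequence of integers $(N_j,K_j,L_j)_{j\ge1}$ *admissible* if
$$K_j\ge2,\qquad N_j\ge N_j^0,\qquad N_j\mid N_{j+1},\qquad N_j<L_j\le\beta_jN_{j+1}.$$
Let $Y^{(1)},Y^{(2)},\dots$ be independent sequences built as in Section 3.1 from these data. Identify the alphabet of $Y^{(j)}$ with $\{0,\dots,d_j-1\}$, where $d_j=K_jM_j$. Define
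$$X_t=\sum_{j\ge1}\frac{Y_t^{(j)}}{d_1\cdots d_j},\qquad X_t^{j,s}=\sum_{i<j}\frac{Y_t^{(i)}}{d_1\cdots d_i}+\frac{Y_t^{(j),s}+\upsilon_t}{d_1\cdots d_j}, \tag{8}$$
where the $\upsilon_t$ are independent uniform variables on $[0,1)$, independent of everything else. We call the processes $\mathbf X^{j,s}$ *decoys*. All these processes are stationary functions of an i.i.d. sequence, and so are mixing.

By Lemma 4, $\mathbf X$ has the uniform marginal density $f=1_{[0,1)}$. The joint density of $(X_t)_{t\in I}$ is the product of the joint densities of the digits. Only those $j$ with $N_j$ less than the diameter of $I$ contribute, so it is a step function.

The marginal density $f^{j,s}$ of a decoy satisfies
$$\|f^{j,s}-f\|=q_j\langle|w_j-1|\rangle,\qquad q_j=(1-1/K_j)^{N_j}. \tag{9}$$
Moreover $f^{j,s}\ge1-q_j>0$ on $[0,1)$, and the $k$-dimensional densities of the decoy are at most $\prod_{i\le j}(\max w_i)^k$. Thus $C_k(\mathbf X^{j,s})$ grows at most exponentially, and every decoy belongs to $\mathcal P_0$.

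**Lemma 6.** *Suppose that $R(\Phi,\mathbf X^{j,s})\le r<\infty$ for every decoy of every admissible sequence. Then there are an admissible sequence and integers $n_1<n_2<\cdots$ such that, almost surely, for all large $j$,*
$$\|\Phi(X_1^{n_j})-f\|\ge(1-2^{-j})\langle|w_j-1|\rangle-r-2^{-j}.$$

**Proof.** Start with $N_1=N_1^0$ and $n_0=0$. Suppose that $N_j$ and all parameters of earlier digits have been chosen. Take $K_j$ so large that $q_j\ge1-2^{-j}$.

The finitely many decoys $\mathbf X^{j,s}$ are now determined. By hypothesis there is $n_j>n_{j-1}$ such that
$$P\{\|\Phi(X_1^{j,s},\dots,X_{n_j}^{j,s})-f^{j,s}\|>r+2^{-j}\}\le2^{-j}\quad\text{for every }s. \tag{10}$$
Choose $L_j>\max(N_j,2^{j+1}n_j)$. Then choose a multiple $N_{j+1}$ of $N_j$ that is at least $\max(N_{j+1}^0,L_j/\beta_j)$. This completes the recursion.

For $i>j$ we have $N_i>n_j$. By Lemma 4(i), the digits of index greater than $j$ at times $1,\dots,n_j$ are all independent and uniform. They therefore supply the variables $\upsilon_t$ in (8). By Lemma 4(iii), the law of $X_1^{n_j}$ is within $2^{-j}$ of the uniform mixture of the corresponding decoy laws.

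It follows from (9), (10) and the triangle inequality that the asserted bound fails at stage $j$ with probability at most $2^{1-j}$. The Borel–Cantelli lemma finishes the proof. $\square$

**Theorem 2.** *Let $0<\kappa\le\infty$, and let $\Phi$ be any procedure with $R_0(\Phi)<\infty$. There are a process $\mathbf X$ and nonrandom sample sizes $n_1<n_2<\cdots$ with the following properties.*

*(i) $\mathbf X$ is a stationary function of an i.i.d. sequence. Its marginal density $f$ is uniform on $[0,1)$, and all its joint densities exist and are step functions.*

*(ii) If $\kappa<\infty$, then $C_k(\mathbf X)\le k^{\kappa k}$ for every $k\ge2$.*

*(iii) With probability one, $\liminf_j\|\Phi(X_1^{n_j})-f\|\ge e(\kappa)-R_0(\Phi)$.*

*Consequently, (1) holds.*

**Proof.** We first find profiles with $\langle|w_j-1|\rangle\to e(\kappa)$ and
$$\kappa_j:=\sup_{m\ge2}\frac{\log\langle w_j^m\rangle}{m\log m}<\kappa.$$
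Realize a nearly optimal $W$ in the definition of $e(\kappa)$ as a function on $[0,1)$. Average it over $M$ equal intervals to get a profile $w'$. This does not increase any moment, and changes $E|W-1|$ arbitrarily little when $M$ is large.

Put $w=1-\delta+\delta w'$, with $\delta<1$ close to $1$. Minkowski's inequality gives $\langle w^m\rangle^{1/m}<m^\kappa$ for each $m\ge2$. Since $w$ is bounded, $\log\langle w^m\rangle/(m\log m)\to0$. The supremum is therefore strictly less than $\kappa$, as required.

Set $\beta_j=\min(1/2,\,1-\kappa_j/\kappa)$ and $N_j^0=1$. All decoys lie in $\mathcal P_0$, so Lemma 6 applies with $r=R_0(\Phi)$. This gives (i) and (iii).

Now let $\kappa<\infty$. By Lemma 4(i) and (7), a joint density of $\mathbf X$ at $k$ times is bounded by the maximum of
$$\exp\Big(\sum_j\kappa_j\sum_{G\in\mathcal G_j}|G|\log|G|\Big)$$
over all choices of $(N_j,L_j)$-partitions $\mathcal G_j$ of those times. Since $\kappa_j\le\kappa(1-L_j/N_{j+1})$, Lemma 5 bounds this by $k^{\kappa k}$. This proves (ii).

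Thus $\mathbf X\in\mathcal P_\kappa$, and (iii) shows that $R_0(\Phi)+R_\kappa(\Phi)\ge e(\kappa)$. This inequality is trivial if $R_0(\Phi)=\infty$ or $\kappa=0$. By Theorem 1, equality holds for $\Phi^*$. $\square$

**Remark.** As $N_1^0$ can be taken arbitrarily large, one may also require any prescribed number of consecutive observations of $\mathbf X$ to be independent.

## 4 Some Corollaries

We first make the optimal error explicit.

**Corollary 1.** *Among procedures consistent for $\mathcal P_0$, the least value of $R_\kappa$ is $e(\kappa)$. This value satisfies:*

*(i) $e(\kappa)\ge2(1-4^{-\kappa})$, with equality for $\kappa\ge1/2$;*

*(ii) $e(\kappa)\sim2\kappa\log(1/\kappa)$ as $\kappa\downarrow0$.*

**Proof.** The first assertion follows from Theorems 1 and 2.

(i) We may assume $\kappa<\infty$. Put $c=4^\kappa$, and let $W$ equal $c$ with probability $1/c$ and $0$ otherwise. Since $4^{m-1}\le m^m$ for $m\ge2$, this variable meets the moment constraints, and $E|W-1|=2(1-1/c)$.

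Conversely, if $c\ge2$ then $(x-1)_+\le(1-2/c)x+x^2/c^2$ for $x\ge0$. So $EW=1$ and $EW^2\le c$ imply $E|W-1|=2E(W-1)_+\le2(1-1/c)$.

(ii) Every $W$ meeting the constraints satisfies
$$E|W-1|=2\big(E\max(W,1)-1\big)\le2\big(2^{1/m}m^\kappa-1\big).$$
Taking $m=\lceil1/\kappa\rceil$ gives the upper bound.

For the lower bound fix $\eta\in(0,1)$ and put $a=(1-\eta)\kappa\log(1/\kappa)$. Let $W$ equal $1+a$ with probability $1-\eta$, and $1-a(1-\eta)/\eta$ otherwise. Then $EW=1$, $E|W-1|=2a(1-\eta)$, and $W\ge0$ for small $\kappa$.

If $m\ge\kappa^{\eta-1}$, then $W\le\exp(a)\le m^\kappa$. If $2\le m<\kappa^{\eta-1}$, then $ma^2=o(\kappa)$ uniformly in $m$. Hoeffding's lemma then gives, for small $\kappa$,
$$EW^m\le E\exp(m(W-1))\le\exp\big(m^2a^2/(8\eta^2)\big)\le2^{\kappa m}.$$
So $W$ meets the constraints. Let $\kappa\downarrow0$ and then $\eta\downarrow0$. $\square$

**Remark.** If consistency for $\mathcal P_0$ is not required, (1) and $R_0\le R_\kappa$ place $\inf_\Phi R_\kappa(\Phi)$ between $e(\kappa)/2$ and $e(\kappa)$. For $\kappa=\infty$ the infimum is exactly $1$, and the zero estimate attains it.

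Next we prescribe two-sided bounds in every dimension. Given finite constants $c_k>1$, $k\ge2$, consider the condition that the joint density at times $t_1,\dots,t_k$ exists and satisfies
$$c_k^{-1}\prod_{i=1}^kf(x_i)\le f_{t_1,\dots,t_k}(x_1,\dots,x_k)\le c_k\prod_{i=1}^kf(x_i)\quad\text{a.e.} \tag{11}$$

**Corollary 2.** *The family of processes satisfying (11) for all $k\ge2$ and all distinct times admits a consistent procedure if and only if*
$$\liminf_{k\to\infty}\frac{\log c_k}{k\log k}=0.$$

**Proof.** If the lower limit is zero, the family lies in $\mathcal P_0$ and Theorem 1 applies.

Otherwise choose $\alpha>0$ such that $2\alpha k(1+\log k)\le\log c_k$ for all $k\ge2$. Put $a=1-\exp(-\alpha)$. Let every $w_j$ take the values $1\pm a$ on $\mathbb Z_2$, and let $\beta_j=1/2$ and $N_j^0=1$. By (7),
$$|\log\rho_G|\le\alpha(|G|-1)\le\alpha|G|\log|G|.$$
By Lemmas 4(i) and 5, the unfrozen digits together contribute a factor between $\exp(\pm2\alpha k\log k)$ to the ratio in (11). By Lemma 4(ii), a frozen digit contributes a factor between $\exp(\pm2\alpha k)$.

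For every admissible sequence, then, $\mathbf X$ and all its decoys satisfy (11). If $\Phi$ were consistent for the family, Lemma 6 with $r=0$ would produce a member on which its limiting error is at least $a>0$. $\square$

**Remark.** The marginal densities in this counterexample are supported on $[0,1)$ and bounded by $2$. Restricting estimates to $[0,1)$ and clipping them to $[0,2]$ turns convergence in Lebesgue measure into convergence in $L_1$. The negative half of Corollary 2 therefore holds for convergence in measure as well, and so for every $L_p$.

If only consecutive observations are constrained, the threshold drops from factorial to exponential growth. The positive half of the next result is closely related to the theorem of Györfi (1981).

**Corollary 3.** *The family of processes satisfying (11) for all $k\ge2$ with $(t_1,\dots,t_k)=(1,\dots,k)$ admits a consistent procedure if and only if $\liminf_k k^{-1}\log c_k<\infty$.*

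**Proof.** Suppose that $k^{-1}\log c_k\to\infty$. Choose $\alpha>0$ with $2\alpha k\le\log c_k$ for all $k\ge2$. Choose $N_j^0$ so that $\alpha k(2+j)\le\log c_k$ for $k>N_j^0$. Use the profiles and the $\beta_j$ of the preceding proof with this $\alpha$.

At $k$ consecutive times, an unfrozen digit $j$ contributes the factor $1$ if $N_j\ge k$, and a factor between $\exp(\pm\alpha k)$ in any case. A frozen digit contributes a factor between $\exp(\pm2\alpha k)$. So $\mathbf X$ and all decoys belong to the family, and Lemma 6 rules out consistency.

Conversely, suppose that the lower limit is finite, and use the notation of Lemma 1. For a partition $\pi$ of $[0,1)$ into $2^i$ equal intervals, let
$$D_n(\pi)=n\log2^i-H(\pi(X'_0),\dots,\pi(X'_{n-1}))\le\log c_n.$$
By subadditivity of entropy, $D_n(\pi)/n$ converges to its supremum $d(\pi)$. Hence $d^*=\sup_\pi d(\pi)<\infty$.

Fix $\pi$, and let $W_n^\pi$ be the histogram on $\pi$. For large $n$ the partition $\pi_n$ refines $\pi$. Given the $\pi$-labels of the sample, describe its $\pi_n$-labels by first giving the cell counts, for which there are at most $(n+1)^{K_n}$ possibilities, and then their arrangement. The entropy bound for multinomial coefficients gives
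$$D_n(\pi_n)-D_n(\pi)\ge nE\int\big(W_n\log W_n-W_n^\pi\log W_n^\pi\big)\,d\lambda-K_n\log(n+1).$$
By the ergodic theorem $W_n^\pi\to1$ boundedly. Therefore $\limsup_nE\int W_n\log W_n\le d^*-d(\pi)$, which can be made arbitrarily small. Pinsker's inequality and Lemma 1 show that $\Phi^*$ is consistent. $\square$

The positive results above concern convergence in probability. We have not determined the corresponding thresholds for almost sure consistency.
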